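\documentclass[1p,preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\setX}{\mathcal{X}}
\newcommand{\setY}{\mathcal{Y}}
\newcommand{\lo}{\mathsf{o}}
\newcommand{\lee}{\mathsf{e}}
\newcommand{\vdm}{\mathop{\mathrm{vdm}}}
\newcommand{\grids}[4]{\begin{tikzpicture}[scale=0.5]
\draw[gray!50] (1,1) grid (5,6);
\foreach \i in {#1}{\foreach \k in {#2}{\fill (\i,\k) circle (6pt);}}
\foreach \i in {#3}{\foreach \k in {#4}{\draw[fill=white] (\i,\k) circle (6pt);}}
\end{tikzpicture}}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{frontmatter}
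\title{On the orderings of Padua-like points that guarantee unisolvence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find all orderings of the grid lines for which Padua-like points of degree
$n\ge1$ are unisolvent whatever the spacing of the lines. There are
$6\lfloor (n+1)^2/4\rfloor$ of them, and the grids interlace in only two. The
classification comes from a necessary and sufficient parity condition for each
univariate factor of the Vandermonde determinant to be free of zeros, which we
prove with the maximum principle for harmonic functions. The condition also
covers two real grids of any sizes without common lines, for polynomial spaces
of staircase type. It remains sufficient for Hermite interpolation when
neighbouring lines of the same grid merge.
\end{abstract}
\end{frontmatter}

\section{Introduction}

The starting point of this paper is the factorization of the Vandermonde
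determinant of Padua-like points, conjectured in \cite{BDW09} and proved by
De~Marchi and Usevich \cite{DU14}. We ask when its factors can vanish. Before
describing the answer, we recall how these points are built.

Take $n+1$ abscissas $\setX$ and $n+2$ ordinates $\setY$, and split them as
$\setX=\setX^{o}\cup\setX^{e}$ and $\setY=\setY^{o}\cup\setY^{e}$ into disjoint
parts with
\begin{equation}\label{eq:sizes}
|\setX^{o}|=\Big\lceil\frac{n+1}{2}\Big\rceil,\quad
|\setX^{e}|=\Big\lfloor\frac{n+1}{2}\Big\rfloor,\quad
|\setY^{o}|=\Big\lceil\frac{n+2}{2}\Big\rceil,\quad
|\setY^{e}|=\Big\lfloor\frac{n+2}{2}\Big\rfloor .
\end{equation}
The \emph{Padua-like points} of degree $n$ are the union of two grids
\begin{equation}\label{eq:grids}
\calA:=(\setX^{o}\times\setY^{o})\cup(\setX^{e}\times\setY^{e}).
\end{equation}
Their number is $(n+1)(n+2)/2$, the dimension of the space of bivariate
polynomials of degree at most $n$. If $\setX$ and $\setY$ consist of
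Chebyshev--Lobatto points, assigned alternately to the two grids, we get the
Padua points. These are unisolvent, and their Lebesgue constants are
${\cal O}((\log n)^2)$ \cite{BCDVX06}.

The factorization in \cite{DU14} holds for any order of the lines, but
unisolvence does not. For $n=2$, the six points
$(\{\pm1\}\times\{\pm2\})\cup(\{0\}\times\{\pm1\})$ lie on the conic
$y^2=3x^2+1$. On the other hand, if the grids \emph{interlace}, that is, if
their lines alternate in both directions, then the spacing does not matter.
For Padua-like points this was proved by Pierro de Camargo and De Marchi
\cite{PD15}. Floater \cite{Flo17} proved it for any interlacing pair of grids
and a large class of polynomial spaces, and Lagrange bases for interlacing
grids were constructed in \cite{Har18,CGW21}.

Is interlacing the only ordering with this property? Borrowing a term from
Birkhoff interpolation \cite{LJR83}, we call an ordering of the lines
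\emph{order regular} if every configuration with this ordering is unisolvent.
We record an ordering by two words in the letters $\lo$ and $\lee$. They tell
to which grid the vertical lines (from left to right) and the horizontal lines
(from bottom to top) belong; see Fig.~\ref{fig1}.

\begin{figure}[ht!]
\centering
\begin{tabular}{c@{\qquad}c@{\qquad}c}
\grids{1,3,5}{1,3,5}{2,4}{2,4,6} &
\grids{2,3,4}{1,2,4}{1,5}{3,5,6} &
\grids{1,3,5}{1,2,5}{2,4}{3,4,6}\\
$(\mathsf{oeoeo},\mathsf{oeoeoe})$ &
$(\mathsf{eoooe},\mathsf{ooeoee})$ &
$(\mathsf{oeoeo},\mathsf{ooeeoe})$
\end{tabular}
\caption{Three orderings of Padua-like points for $n=4$. The first is
interlacing. The first two are unisolvent for every spacing of the lines, and
the third is not.}\label{fig1}
\end{figure}

We show that Padua-like points are order regular exactly when each of the two
words either has the form $\lo^r(\lee\lo)^s\lee^t$, up to exchanging the
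letters, or has one of its letters in positions of one parity only
(Corollary~\ref{cor:padua}). To our knowledge, no such characterization was
known. It follows from Proposition~\ref{prop:main}, which decides, for every
order of the nodes and for each univariate factor separately, whether that
factor has a zero. The same proposition settles order regularity for two grids
of any sizes without common lines and the staircase spaces of
Section~\ref{sec:defs} (Corollary~\ref{cor:general}). We also prove that order
regular schemes of this kind stay unisolvent, in the Hermite sense, when
neighbouring lines of one grid merge (Corollary~\ref{cor:hermite}).

\section{Notation}

As in \cite{DU14}, $\vdm(\calA,\calP)$ is the determinant of the values of the
polynomials $\calP$ at the points $\calA$; it is defined up to sign. For
$\bx\in\bbR^N$ we put $V(\bx):=\prod_{i<k}(x_k-x_i)$, and $\bx_I$ is the
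subvector with indices in $I$. We write
\[
W_N:=\{\bx\in\bbR^N \mid x_1<\dots<x_N\},
\]
and $\overline W_N$ for its closure. Empty products and empty determinants are
equal to $1$, and $W_0$ is a single point.

A word $w=w_1\cdots w_N$ has \emph{type} $(p,q)$ if it contains $p$ letters
$\lo$ and $q$ letters $\lee$, with $N=p+q$. The positions of these letters form
the sets $O=O(w)$ and $E=E(w)$, and we put
\[
\sigma(w):=\sum_{i\in E(w)} i .
\]
An index $i$ is a \emph{turn} of $w$ if $w_i\ne w_{i+1}$. The
\emph{contraction} at the turn $i$ erases $w_i$ and $w_{i+1}$. It does not
change the parity of the position of any other letter. For
$0\le j\le\min(p,q)$, we denote by $\calC_j(w)$ the nonempty set of words that
can be obtained from $w$ by $j$ successive contractions. We say that $w$ is
\emph{$j$-regular} if $\sigma(v)$ has the same parity for all
$v\in\calC_j(w)$, and \emph{regular} if it is $j$-regular for all these $j$.
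Every word is $j$-regular for $j=0$ and $j=\min(p,q)$, since then $\calC_j(w)$
has one element.

\section{Vandermonde determinants whose sign is fixed by the order of the nodes}

\subsection{The main result}

Let $w$ be a word of type $(p,q)$, let $\bx\in\bbR^N$, and let
$0\le j\le\min(p,q)$. We put $\setX^o=\{x_i\}_{i\in O}$,
$\setX^e=\{x_i\}_{i\in E}$ and
\begin{equation}\label{eq:ac}
a(x):=\prod_{i\in O}(x-x_i),\qquad c(x):=\prod_{i\in E}(x-x_i).
\end{equation}
The univariate factors in \cite{DU14} have the form $\vdm(\setX^e,\calP_j)$,
where
\[
\calP_j:=\{1,x,\dots,x^{j-1},\ a(x),xa(x),\dots,x^{q-j-1}a(x)\}.
\]
Reduce $a,xa,\dots,x^{q-j-1}a$ modulo $c$, and let $S_j(\bx;w)$ be the
determinant of the coefficients of $x^j,\dots,x^{q-1}$ in the remainders. This
is a polynomial in $\bx$. For $j<\min(p,q)$ it is, up to sign, the $j$-th
principal subresultant of $a$ and $c$. A polynomial agrees with its remainder
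on $\setX^e$, so that
\[
\vdm(\setX^e,\calP_j)=\pm V(\bx_E)\,S_j(\bx;w).
\]

We shall work with a determinant in which all $N$ nodes appear. Let $\chi_i=1$
for $i\in E$ and $\chi_i=0$ for $i\in O$, and define
\begin{equation}\label{eq:D}
D_j(\bx;w):=\det\begin{bmatrix}
1 & x_i & \cdots & x_i^{N-j-1} & \chi_i & \chi_ix_i & \cdots & \chi_ix_i^{j-1}
\end{bmatrix}_{i=1}^N .
\end{equation}
Since $N-j=p+(q-j)$, a unitriangular transformation turns the first $N-j$
columns into the values of $1,\dots,x^{p-1},a,\dots,x^{q-j-1}a$. The rows
indexed by $O$ then vanish outside the first $p$ columns. Hence
\begin{equation}\label{eq:DS}
D_j(\bx;w)=\pm V(\bx_O)\,V(\bx_E)\,S_j(\bx;w),
\end{equation}
with a sign that does not depend on $\bx$. Finally, we normalize the sign of
$D_j$ by
\[
F_j(\bx;w):=(-1)^{\sigma(w)+jN+\binom j2}D_j(\bx;w).
\]

\begin{proposition}\label{prop:main}
Let $w$ be a word of type $(p,q)$ and let $0\le j\le\min(p,q)$. Then
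$S_j(\bx;w)\ne0$ for all $\bx\in W_N$ if and only if $w$ is $j$-regular. More
precisely, for every $v\in\calC_j(w)$:
\begin{enumerate}
\item[(i)] $(-1)^{\sigma(v)}F_j(\bx;w)>0$ for some $\bx\in W_N$;
\item[(ii)] if $w$ is $j$-regular, then $(-1)^{\sigma(v)}F_j(\bx;w)>0$ for all
$\bx\in W_N$.
\end{enumerate}
\end{proposition}

\noindent{\bf Remark}. The proof rests on the fact that $F_j$, as a function of
the nodes, is harmonic. Its sign in $W_N$ is therefore controlled by its
boundary values, and these are determinants of the same kind for the
contractions of $w$.

\begin{proof}
The first statement follows from (i), (ii) and \eqref{eq:DS}, because $W_N$ is
connected. We prove (i) and (ii) by induction on $j$. For $j=0$ we have
$\calC_0(w)=\{w\}$ and $F_0=(-1)^{\sigma(w)}V(\bx)$, and both claims hold. From
now on $j\ge1$.

\emph{Boundary values.} Let $\bx\in\overline W_N$ with $x_i=x_{i+1}=\tau$. If
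$i$ is not a turn, two rows in \eqref{eq:D} coincide and $F_j(\bx;w)=0$. If $i$
is a turn, let $\widehat\bx$ and $\widehat w$ be obtained by erasing the
entries $i$ and $i+1$. We claim that
\begin{equation}\label{eq:wall}
F_j(\bx;w)=\Big(\prod_{k\ne i,i+1}|x_k-\tau|\Big)\,
F_{j-1}(\widehat\bx;\widehat w).
\end{equation}
A common translation of the nodes acts on the columns of \eqref{eq:D} by a
unitriangular matrix, so we may take $\tau=0$. The rows $i$ and $i+1$ then
vanish outside the columns $1$ and $N-j+1$, and there they form the minor
$\chi_{i+1}-\chi_i$. In the Laplace expansion along these rows, this minor has
the sign $(-1)^{N-j+1}$. The complementary minor is
$D_{j-1}(\widehat\bx;\widehat w)\prod_{k\ne i,i+1}x_k$. In the last product the
first $i-1$ factors are nonpositive and the others are nonnegative. Therefore
\begin{equation}\label{eq:wallD}
D_j(\bx;w)=(-1)^{N-j+i}(\chi_{i+1}-\chi_i)
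\Big(\prod_{k\ne i,i+1}|x_k-\tau|\Big)\,D_{j-1}(\widehat\bx;\widehat w).
\end{equation}
Let $\kappa\in\{i,i+1\}$ be the position of the erased letter $\lee$. In both
cases $(-1)^i(\chi_{i+1}-\chi_i)=-(-1)^\kappa$. Moreover, modulo $2$,
\[
\kappa\equiv\sigma(w)-\sigma(\widehat w),\qquad
N-j+1\equiv\Big[jN+\binom j2\Big]-\Big[(j-1)(N-2)+\binom{j-1}2\Big].
\]
Substituting in \eqref{eq:wallD} gives \eqref{eq:wall}.

\emph{Proof of (i).} Choose a turn $i$ such that
$v\in\calC_{j-1}(\widehat w)$. By induction,
$(-1)^{\sigma(v)}F_{j-1}(\widehat\bx;\widehat w)>0$ for some
$\widehat\bx\in W_{N-2}$. Insert into $\widehat\bx$ two equal entries in the
positions $i$ and $i+1$, larger than the preceding entries and smaller than the
following ones. By \eqref{eq:wall}, $(-1)^{\sigma(v)}F_j$ is positive at the
resulting point, and hence at the nearby points of $W_N$.

\emph{Proof of (ii).} Put $u(\bx):=(-1)^{\sigma(v)}F_j(\bx;w)$. For every
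contraction $\widehat w$ of $w$ we have
$\calC_{j-1}(\widehat w)\subset\calC_j(w)$. Thus $\widehat w$ is
$(j-1)$-regular, with the same parity of $\sigma$. By induction, continuity and
\eqref{eq:wall},
\begin{equation}\label{eq:bdry}
u\ge0\quad\text{on the boundary of }W_N .
\end{equation}
The Laplace expansion of \eqref{eq:D} along the last $j$ columns gives
\begin{equation}\label{eq:laplace}
u(\bx)=\sum_{I\subset E,\ |I|=j}\pm\,V(\bx_I)\,V(\bx_{I^c}),\qquad
I^c:=\{1,\dots,N\}\setminus I .
\end{equation}
The polynomial $V$ is harmonic, since its Laplacian is an alternating
polynomial of lower degree than $V$. A product of harmonic functions of
disjoint sets of variables is harmonic. Hence $u$ is harmonic in $\bbR^N$.

As $W_N$ is unbounded, we compare $u$ with the harmonic polynomial
\[
h(\bx):=V(x_1+1,\dots,x_N+N)=\prod_{i<k}(x_k-x_i+k-i).
\]
Let $\bx\in\overline W_N$ and $\delta:=x_N-x_1$. Every factor of $h$ is at
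least $\max(1,x_k-x_i)$. In \eqref{eq:laplace} both $I$ and $I^c$ are nonempty,
and there are $i\in I$ and $k\in I^c$ with $|x_k-x_i|\ge\delta/2$. Indeed, if
$1$ and $N$ lie in different parts we take these two indices; otherwise we pair
any index of the other part with the farther of the two end nodes. The
corresponding factor of $h$ is at least $1+\delta/2$, and this pair does not
occur in $V(\bx_I)V(\bx_{I^c})$. It follows that
\begin{equation}\label{eq:growth}
|u(\bx)|\le\binom qj\frac{h(\bx)}{1+\delta/2},\qquad \bx\in\overline W_N .
\end{equation}

Fix $\varepsilon>0$. By \eqref{eq:bdry} and \eqref{eq:growth}, the function
$u+\varepsilon h$ is positive on the boundary of $W_N$, and also wherever
$\delta$ is large. It is invariant under common translations of the nodes, and
the set of $\bx\in\overline W_N$ with $x_1=0$ and $\delta\le R$ is compact for
every $R$. So if $u+\varepsilon h$ took a negative value in $\overline W_N$, it
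would attain a negative minimum at a point of $W_N$. By the strong maximum
principle \cite[Ch.~1]{ABR01} it would then be a negative constant, which
contradicts its boundary values. Letting $\varepsilon\to0$, we obtain $u\ge0$
in $W_N$. By (i), $u$ is not identically zero, and a second application of the
strong maximum principle gives $u>0$ in $W_N$.
\end{proof}

\subsection{Regular words}

For interpolation of total degree, all the factors $S_j$ are needed at the same
time. The corresponding words can be listed.

\begin{proposition}\label{prop:words}
A word $w$ is regular if and only if at least one of the following holds:
\begin{enumerate}
\item[(A)] $w=\lo^r(\lee\lo)^s\lee^t$ or $w=\lee^r(\lo\lee)^s\lo^t$ for some
$r,s,t\ge0$;
\item[(B)] all the letters $\lee$, or all the letters $\lo$, stand in positions
of the same parity.
\end{enumerate}
\end{proposition}

\begin{proof}
Every contraction of $\lo^r(\lee\lo)^s\lee^t$ gives
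$\lo^r(\lee\lo)^{s-1}\lee^t$ if $s\ge1$, and $\lo^{r-1}\lee^{t-1}$ if $s=0$.
The same holds with the letters exchanged. Thus in case (A) each $\calC_j(w)$
has one element. In case (B), let the letter in question stand in positions
congruent to $\rho$ modulo $2$. The same is true in every $v\in\calC_j(w)$, so
that, for the letters $\lee$ and $\lo$ respectively,
\[
\sigma(v)\equiv(q-j)\rho\qquad\text{or}\qquad
\sigma(v)\equiv\binom{N-2j+1}{2}-(p-j)\rho \pmod 2 .
\]
In both cases $w$ is regular.

Conversely, let $w$ be regular. Then all the words in the sets $\calC_j(w)$ are
regular too. A \emph{run} is a maximal block of equal letters. We call it
\emph{long} if it has at least two letters, and \emph{interior} if it is
neither the first nor the last run. We claim that
\begin{equation}\label{eq:odd}
\text{every interior run of a regular word has odd length.}
\end{equation}
Let the run occupy the positions $i+1,\dots,i+r$, and contract at one of its
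two ends. The erased letter $\lee$ is in position $i+1$ or $i+r$ if the run
consists of letters $\lee$, and in position $i$ or $i+r+1$ otherwise. By
$1$-regularity the two positions have the same parity, so $r$ is odd.

Suppose first that one of the letters has no long run. By \eqref{eq:odd},
consecutive occurrences of this letter are separated by an odd number of
letters, and (B) holds.

Otherwise there are two long runs of different letters with no long run between
them. Up to exchanging the letters, $w$ then contains a block
$\lo^r(\lee\lo)^s\lee^t$ in which $\lo^r$ and $\lee^t$ are runs of $w$ and
$r,t\ge2$. After $s$ contractions the block becomes $\lo^r\lee^t$, and after
one more it becomes $\lo^{r-1}\lee^{t-1}$. If either of the two runs were
interior, it would have even length at one of these two stages, contrary to
\eqref{eq:odd}. Hence the block is the whole word, and (A) holds.
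\end{proof}

\subsection{Discussion}

Regularity for a single $j$ is a weaker property than regularity. For example,
$w=\mathsf{ooeeoe}$ has $\calC_1(w)=\{\mathsf{oeoe},\mathsf{ooee}\}$, with
$\sigma=6$ and $\sigma=7$, so that $S_1$ changes sign in $W_6$. But
$\calC_2(w)=\{\mathsf{oe}\}$, and indeed
$S_2=(x_3+x_4+x_6)-(x_1+x_2+x_5)$ is positive in $W_6$.

The condition can be checked without listing the contractions. A set $I$ of
positions can be erased by successive contractions exactly when it is a disjoint
union of intervals, each containing as many letters $\lo$ as letters $\lee$.
Thus $w$ is $j$-regular if and only if $\sum_{i\in I\cap E}i$ has the same
parity for all such $I$ with $|I|=2j$. Scanning $w$ from left to right, and
storing the attainable pairs (number of erased letters, parity), decides this
for all $j$ in ${\cal O}(N^3)$ steps.

Some sufficient conditions contained in Proposition~\ref{prop:words} are
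classical. In case (B), which includes the alternating words, $S_j$ is up to a
nonzero factor a Hankel determinant of a discrete measure of constant sign. The
separated words $\lo^p\lee^q$ correspond to totally positive Toeplitz matrices
\cite{Kar68}. We have not found in the literature the intermediate words of
case (A), the converse, or the criterion for a single $j$.

The ingredients of the proof also have precedents. Merging nodes in order to
find a change of sign is a standard device in Birkhoff interpolation
\cite{LJR83}. The role of $V$ as a positive harmonic function in $W_N$ is well
known from non-colliding Brownian motions \cite{Gra99}. The form of the
criterion was suggested by the positive expansions of products of two minors
over noncrossing matchings \cite{RS05,Lam15}, and recursions similar to
\eqref{eq:wall} occur for the partition functions in \cite{PW19}. None of the
results of these works is needed in the proof.

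\section{Application to Padua and Padua-like points}

\subsection{Main definitions}\label{sec:defs}

We first allow grids of any sizes. Let $w$ and $w'$ be words of types $(p,q)$
and $(p',q')$, with $p,q,p',q'\ge1$. We write $N'=p'+q'$, $O'=O(w')$ and
$E'=E(w')$. The vectors $\bx\in W_N$ and $\by\in W_{N'}$ determine the sets
$\setX^o,\setX^e,\setY^o,\setY^e$, and hence the set $\calA$ in
\eqref{eq:grids}. The polynomials $b(y)$ and $d(y)$ are defined from $\by$ and
$w'$ in the same way as $a(x)$ and $c(x)$ in \eqref{eq:ac}.

Choose integers $0\le\alpha_0\le\dots\le\alpha_{q'-1}$ and put
$\beta_k:=\#\{l\mid\alpha_l\le k\}$ for $0\le k<q$. Then
\begin{equation}\label{eq:conj}
k\ge\alpha_l\iff l<\beta_k\qquad(0\le k<q,\ 0\le l<q').
\end{equation}
We assume that
\begin{equation}\label{eq:adm}
\alpha_l\le\min(p,q)\quad\text{and}\quad\beta_k\le\min(p',q')
\qquad\text{for all }l,k .
\end{equation}
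The \emph{staircase space} associated with $\alpha$ is the span of
$\calB:=\calB^0\cup\calB^1\cup\calB^2$, where
\begin{align*}
\calB^0&:=\{x^ky^l\mid 0\le k<p,\ 0\le l<p'\},\\
\calB^1&:=\{x^{p+i}y^l\mid 0\le l<q',\ 0\le i<q-\alpha_l\},\\
\calB^2&:=\{x^ky^{p'+i}\mid 0\le k<q,\ 0\le i<q'-\beta_k\}.
\end{align*}
By \eqref{eq:adm}, only exponents $l<p'$ occur in $\calB^1$, and only exponents
$k<p$ occur in $\calB^2$. Thus the three sets are disjoint and $\calB$ is a
lower set, that is, it contains every monomial that divides one of its
elements. By \eqref{eq:conj}, $|\calB|=pp'+qq'=|\calA|$. For interlacing grids,
spaces of this kind were studied in \cite{Flo17}.

We say that $(w,w')$ is \emph{order regular} for $\calB$ if
$\vdm(\calA,\calB)\ne0$ for all $\bx\in W_N$ and $\by\in W_{N'}$.

\subsection{Vandermonde determinant for two grids}

For Padua-like points of even degree, the next formula is that of
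\cite[Section~4]{DU14}, written in terms of $S_j$; see \cite{PD15} for
extensions. We give a short proof, because we need every staircase and, later,
repeated nodes.

\begin{proposition}\label{prop:factor}
Under the assumption \eqref{eq:adm},
\begin{equation}\label{eq:factor}
\vdm(\calA,\calB)=\pm V(\bx_O)^{p'}V(\bx_E)^{q'}V(\by_{O'})^{p}V(\by_{E'})^{q}
\prod_{l=0}^{q'-1}S_{\alpha_l}(\bx;w)\prod_{k=0}^{q-1}S_{\beta_k}(\by;w').
\end{equation}
\end{proposition}

\begin{proof}
Consider the quotient rings $R^o:=\bbR[x,y]/(a,b)$ and $R^e:=\bbR[x,y]/(c,d)$,
with the bases $\calB^0$ and $\{x^ky^l\mid 0\le k<q,\ 0\le l<q'\}$. Let $M$ be
the matrix of the natural map $\operatorname{span}\calB\to R^o\oplus R^e$.
Evaluation on each grid is given by a Kronecker product of two univariate
Vandermonde matrices, and this accounts for the first four factors in
\eqref{eq:factor}. It remains to show that
\begin{equation}\label{eq:M}
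\det M=\pm\prod_{l=0}^{q'-1}S_{\alpha_l}(\bx;w)
\prod_{k=0}^{q-1}S_{\beta_k}(\by;w').
\end{equation}
The argument for \eqref{eq:M} does not require the nodes to be distinct.

As in \cite{BDW09}, we replace $x^{p+i}y^l\in\calB^1$ by $x^ia(x)y^l$, and
$x^ky^{p'+i}\in\calB^2$ by $x^ky^ib(y)$. This change of basis is unitriangular,
since $\calB$ is a lower set. The new polynomials vanish in $R^o$. Hence
$\det M=\pm\det M'$, where $M'$ is the matrix of their coordinates in $R^e$.

By \eqref{eq:conj}, the basis of $R^e$ is the disjoint union of the strips
\[
H_l:=\{x^ky^l\mid\alpha_l\le k<q\},\qquad
K_k:=\{x^ky^l\mid\beta_k\le l<q'\}.
\]
To $H_l$ we assign the weight $\alpha_l$ and the $|H_l|$ polynomials
$x^ia(x)y^l$. To $K_k$ we assign the weight $k+\frac12$ and the $|K_k|$
polynomials $x^ky^ib(y)$.

In $R^e$, a polynomial assigned to $H_l$ is a combination of monomials $x^ky^l$
with this fixed $l$. Those outside $H_l$ have $k<\alpha_l$, so they lie in
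strips $K_k$ of smaller weight. Similarly, a polynomial assigned to $K_k$
involves, outside $K_k$, only monomials $x^ky^l$ with $l<\beta_k$. For these
$\alpha_l\le k$, so they lie in strips $H_l$ of smaller weight. If the strips
are ordered by weight, $M'$ is therefore block triangular. By the definition of
$S_j$, the diagonal blocks of $H_l$ and $K_k$ have the determinants
$S_{\alpha_l}(\bx;w)$ and $S_{\beta_k}(\by;w')$. This gives \eqref{eq:M}.
\end{proof}

The vectors $\bx$ and $\by$ vary independently, so
Propositions~\ref{prop:main} and~\ref{prop:factor} give the following
criterion.

\begin{corollary}\label{cor:general}
Assume \eqref{eq:adm}. The pair $(w,w')$ is order regular for $\calB$ if and
only if $w$ is $\alpha_l$-regular for every $l$ and $w'$ is $\beta_k$-regular
for every $k$.
\end{corollary}

By Proposition~\ref{prop:main}(i), no factor in \eqref{eq:factor} vanishes
identically. Hence an ordering that is not order regular has both unisolvent
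and singular configurations.

\subsection{Order regular Padua-like points}

We return to the sizes \eqref{eq:sizes}. For $n=2m$ the words $w$ and $w'$ have
the types $(m+1,m)$ and $(m+1,m+1)$. For $n=2m-1$ they have the types $(m,m)$
and $(m+1,m)$.

\begin{corollary}\label{cor:padua}
Let $n\ge1$. Padua-like points with the ordering $(w,w')$ are unisolvent for
the polynomials of degree at most $n$, for all $\bx\in W_{n+1}$ and
$\by\in W_{n+2}$, if and only if both $w$ and $w'$ are regular. For $m\ge1$,
the regular words of type $(m,m)$ are the $2m$ words
\[
\lo^r(\lee\lo)^{m-r}\lee^r,\qquad \lee^r(\lo\lee)^{m-r}\lo^r
\qquad(1\le r\le m),
\]
and those of type $(m+1,m)$ are the $3m$ words
\begin{gather*}
\lo^{r+1}(\lee\lo)^{m-r}\lee^r,\qquad \lee^r(\lo\lee)^{m-r}\lo^{r+1}
\qquad(1\le r\le m),\\
\lo(\lee\lo)^m,\qquad\quad
(\lee\lo)^r\,\lo\,(\lo\lee)^{m-r}\qquad(1\le r\le m-1).
\end{gather*}
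Consequently, exactly $6\lfloor(n+1)^2/4\rfloor$ orderings are order regular,
and two of them are interlacing.
\end{corollary}

\begin{proof}
For both parities of $n$ we have $p+q=n+1$, $p-1\le q\le p$, $p'=q+1$ and
$q'=p$. Take $\alpha_l=l$ for $0\le l<p$. Then $\beta_k=k+1$ for $0\le k<q$,
and \eqref{eq:adm} holds. All monomials in $\calB$ have degree at most $n$, and
their number is $pp'+qq'=(n+1)(n+2)/2$. Thus $\calB$ spans the polynomials of
degree at most $n$. The numbers $\alpha_l$ include all $j$ with
$0<j<\min(p,q)=q$, and the numbers $\beta_k$ include all $j$ with
$0<j<\min(p',q')=p$. The first statement now follows from
Corollary~\ref{cor:general}.

The lists come from Proposition~\ref{prop:words}. For the type $(m,m)$, case
(A) gives the stated words, because the value $r=0$ only repeats the two
alternating words. Case (B) gives these two words again. For the type
$(m+1,m)$, case (A) gives the first line and the alternating word
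$\lo(\lee\lo)^m$. In case (B), either the word is alternating or the letters
$\lee$ occupy all the odd positions but one. In the latter event
$w=(\lee\lo)^r\lo(\lo\lee)^{m-r}$ with $0\le r\le m$, and the values $r=0$ and
$r=m$ already appear in the first line.

The number of orderings is therefore $3m\cdot2(m+1)$ for $n=2m$, and
$2m\cdot3m$ for $n=2m-1$. In both cases one of the two types has one
alternating word and the other has two.
\end{proof}

For $n=4$, for instance, $36$ of the $200$ orderings are order regular.

\subsection{Repeated lines}

In a regular word the runs may be long, and so neighbouring lines of one grid
can approach each other. We show that nothing degenerates in the limit. Put
\[
W_N(w):=\{\bx\in\overline W_N\mid x_i<x_{i+1}\text{ for every turn $i$ of }w\}.
\]

\begin{proposition}\label{prop:confluent}
If $w$ is $j$-regular, then $S_j(\bx;w)\ne0$ for all $\bx\in W_N(w)$.
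\end{proposition}

\begin{proof}
Fix $\bx\in W_N(w)$ and $v\in\calC_j(w)$, and define
\[
u(\bz):=(-1)^{\sigma(v)}F_j(\bx+\bz;w),\qquad
Z(\bz):=\prod_{i<k,\ x_i=x_k}(z_k-z_i).
\]
The polynomial $u$ is harmonic by the expansion \eqref{eq:laplace}. The
polynomial $Z$ is homogeneous, and it is harmonic as a product of Vandermonde
determinants in disjoint sets of variables. Equal entries of $\bx$ carry the
same letter. Hence, by \eqref{eq:DS}, $u=Zg$ for a polynomial $g$, and $g(0)$
is a nonzero multiple of $S_j(\bx;w)$.

Let $G$ be the group of the permutations of the coordinates that fix $\bx$.
Both $u$ and $Z$ are alternating under $G$, so $uZ$ is invariant. If $\bz$ is
small and $Z(\bz)\ne0$, some element of $G$ moves $\bx+\bz$ into $W_N$. There
$Z$ is positive, and so is $u$ by Proposition~\ref{prop:main}(ii). Thus $uZ>0$
almost everywhere on a small sphere $\Sigma$ centred at $0$.

The homogeneous components of $u$ are harmonic, and the one with the same
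degree as $Z$ is $g(0)Z$. Homogeneous harmonic polynomials of different degrees
are orthogonal on $\Sigma$ \cite[Ch.~5]{ABR01}. Therefore
\[
0<\int_\Sigma uZ=g(0)\int_\Sigma Z^2,
\]
and $S_j(\bx;w)\ne0$.
\end{proof}

For $\bx\in W_N(w)$ and $\by\in W_{N'}(w')$, consider the following Hermite
problem. At each point $(\xi,\eta)$ of either grid, where $\xi$ occurs $\mu$
times in $\bx$ and $\eta$ occurs $\nu$ times in $\by$, we prescribe
\begin{equation}\label{eq:hermite}
\partial_x^k\partial_y^lf(\xi,\eta),\qquad 0\le k<\mu,\quad 0\le l<\nu .
\end{equation}
By tensor product Hermite interpolation, prescribing these data is the same as
prescribing the classes of $f$ in $R^o$ and in $R^e$. Hence \eqref{eq:M},
Corollary~\ref{cor:general} and Proposition~\ref{prop:confluent} give our last
result.

\begin{corollary}\label{cor:hermite}
Assume \eqref{eq:adm}, and let $(w,w')$ be order regular for $\calB$. Then, for
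all $\bx\in W_N(w)$ and $\by\in W_{N'}(w')$, the problem \eqref{eq:hermite} has
a unique solution in $\operatorname{span}\calB$ for arbitrary data.
\end{corollary}

As an example, take Padua-like points whose two words both have the form
$\lo^r(\lee\lo)^s\lee^t$ with $r,t\ge1$. In each direction, merge the first $r$
nodes at $-1$ and the last $t$ nodes at $1$. We obtain a unisolvent scheme of
total degree $n$ on two interlacing grids in $[-1,1]^2$. One grid carries
derivative data on the left and lower sides of the square, the other carries
derivative data on the right and upper sides, and the spacing of the interior
lines is arbitrary.

\begin{thebibliography}{BCDVX06}

\bibitem[ABR01]{ABR01}
S.~Axler, P.~Bourdon, and W.~Ramey.
\newblock {\em Harmonic Function Theory}.
\newblock Springer, second edition, 2001.

\bibitem[BCDVX06]{BCDVX06}
L.~Bos, M.~Caliari, S.~De Marchi, M.~Vianello, and Y.~Xu.
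\newblock Bivariate Lagrange interpolation at the Padua points: the generating
curve approach.
\newblock {\em Journal of Approximation Theory}, 143:15--25, 2006.

\bibitem[BDW09]{BDW09}
L.~Bos, S.~De Marchi, and S.~Waldron.
\newblock On the Vandermonde determinant of Padua-like points.
\newblock {\em Dolomites Research Notes on Approximation}, 2:1--15, 2009.

\bibitem[CGW21]{CGW21}
L.~Cao, S.~Ghimire, and X.-S. Wang.
\newblock Bivariate Lagrange interpolation at the checkerboard nodes.
\newblock arXiv:2107.06380, 2021.

\bibitem[DU14]{DU14}
S.~De Marchi and K.~Usevich.
\newblock On certain multivariate Vandermonde determinants whose variables
separate.
\newblock {\em Linear Algebra and its Applications}, 449:17--27, 2014.
Section numbers refer to arXiv:1311.6455.

\bibitem[Flo17]{Flo17}
M.~S. Floater.
\newblock Polynomial interpolation on interlacing rectangular grids.
\newblock {\em Journal of Approximation Theory}, 222:64--73, 2017.

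\bibitem[Gra99]{Gra99}
D.~J. Grabiner.
\newblock Brownian motion in a Weyl chamber, non-colliding particles, and
random matrices.
\newblock {\em Annales de l'Institut Henri Poincar\'e, Probabilit\'es et
Statistiques}, 35:177--204, 1999.

\bibitem[Har18]{Har18}
L.~A. Harris.
\newblock Alternation points and bivariate Lagrange interpolation.
\newblock {\em Journal of Computational and Applied Mathematics}, 340:43--52,
2018.

\bibitem[Kar68]{Kar68}
S.~Karlin.
\newblock {\em Total Positivity, Vol.~I}.
\newblock Stanford University Press, 1968.

\bibitem[Lam15]{Lam15}
T.~Lam.
\newblock Dimers, webs, and positroids.
\newblock {\em Journal of the London Mathematical Society}, 92:633--656, 2015.

\bibitem[LJR83]{LJR83}
G.~G. Lorentz, K.~Jetter, and S.~D. Riemenschneider.
\newblock {\em Birkhoff Interpolation}.
\newblock Addison-Wesley, 1983.

\bibitem[PD15]{PD15}
A.~Pierro de Camargo and S.~De Marchi.
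\newblock A few remarks on ``On certain Vandermonde determinants whose
variables separate''.
\newblock {\em Dolomites Research Notes on Approximation}, 8:1--11, 2015.

\bibitem[PW19]{PW19}
E.~Peltola and H.~Wu.
\newblock Global and local multiple SLEs for $\kappa\le4$ and connection
probabilities for level lines of GFF.
\newblock {\em Communications in Mathematical Physics}, 366:469--536, 2019.

\bibitem[RS05]{RS05}
B.~Rhoades and M.~Skandera.
\newblock Temperley--Lieb immanants.
\newblock {\em Annals of Combinatorics}, 9:451--494, 2005.

\end{thebibliography}

\end{document}
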